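\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,url}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hS}{\mathbb{S}}
\newcommand{\hR}{\mathbb{R}}

\begin{document}
\title{Fault-Tolerant Spacecraft Attitude Tracking With Steady-State Error Arbitrarily Close to the Observer's Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Attitude tracking of a fully actuated rigid spacecraft is studied under actuator faults, unknown inertia with known bounds, and bounded disturbances and reference motion. State estimates come from any observer whose quaternion and angular velocity errors have ultimate bounds $\rho_q<1$ and $\rho_w$. A continuous controller with bounded torque is shown to achieve, from every initial state, any ultimate attitude bound $a>\rho_q$, together with an explicit angular velocity bound. It needs no fault diagnosis if the surviving actuators uniformly span three axes. No deterministic causal controller can guarantee $a<\rho_q$. For a constant reference, $0<\rho_q<a\le0.4$, and a disturbance bound above an explicit threshold, the angular velocity bound is optimal up to a factor of two and an additive term independent of $a$. If in addition $a$ is close to $\rho_q$, the torque is of optimal order among controllers with a comparable angular velocity bound. On the data of Gui's example, the guaranteed attitude and angular velocity errors are about 26 and 5 times smaller than those from sequential Lyapunov analysis.
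\end{abstract}

\section{Introduction}

An attitude controller acts on the output of an observer, so its pointing accuracy depends on the quality of the estimates. Classical designs such as \cite{Wen} assume exact states, and combined designs such as \cite{Thienel} are tied to one observer. De Ruiter \cite{deR13,deR16} and Gui and de Ruiter \cite{GuiDeR} derived computable steady-state bounds that account for measurement and estimation errors. Gui \cite{Gui} extended this approach to actuator faults, using the torque allocation of \cite{Shen}. Later work has added flexible modes and input nonlinearities \cite{Javaid}.

The strongest computable guarantee known to us for an arbitrary observer and faulty actuators is \cite[Theorem 3.1]{Gui}, with its refinement in \cite[Algorithm 3.1]{Gui}. Let the inertia eigenvalues lie in $[\lambda_l,\lambda_r]$, and let $\rho_E<1$ bound the relative error of a fault diagnosis. For every choice of gains, the attitude bound of \cite{Gui} is at least $\chi_G\rho_q$, where
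\begin{equation}\label{eq:chiG}
\chi_G=\sqrt{\frac{\lambda_r}{\lambda_l}}\,\frac{1+\rho_E}{1-\rho_E}.
\end{equation}
That analysis leaves open whether the amplification $\chi_G$ is necessary, and it gives no lower bound against which a design can be measured.

This paper removes the amplification and determines the best possible attitude bound. There are three results.
\begin{enumerate}
\item A continuous controller with bounded torque guarantees any attitude bound $a>\rho_q$ (Theorem~\ref{thm:up} and Corollary~\ref{cor:gain}). Its hypotheses are implied by those of \cite{Gui} and also cover operation without fault diagnosis.
\item When $\rho_q>0$, every nontrivial pair of bounds from \cite{Gui} is improved. With the same angular velocity bound, the excess of the attitude bound over $\rho_q$ is divided by at least eight (Corollary~\ref{cor:gui}).
\item No deterministic causal controller guarantees $a<\rho_q$. For a constant reference and a sufficiently large disturbance bound, the angular velocity and the torque needed near this limit scale as $(a^2-\rho_q^2)^{-1/2}$ and $(a^2-\rho_q^2)^{-3/2}$. Theorem~\ref{thm:low} and Corollary~\ref{cor:opt} give the precise ranges.
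\end{enumerate}

Several ingredients have earlier sources. Bounded variable structure feedback appears in \cite{Boskovic}, and allocation without fault diagnosis in \cite{Cai}. Our controller state is an auxiliary quaternion, as in \cite{Tayebi}, and its role resembles that of the compensating signal in command filtering \cite{Farrell}. Feeding one ultimate bound into the next follows \cite{deR13,Gui}. The geometry is related to pursuit of an imprecisely located target \cite{Rote,Klein}. In particular, the speed factor $\kappa$ below has a planar counterpart in \cite[Theorem 3]{Klein}, and those papers obtain lower bounds from indistinguishable diverging paths. Here such paths must be realized by a rigid body under a bounded disturbance.

Section II formulates the problem. Section III presents the controller, its analysis, gain selection, and the lower bounds. Section IV evaluates the bounds numerically, and Section V concludes.

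\textit{Notations:} The Euclidean norm and the induced matrix norm are written $\|\cdot\|$, and every $\limsup$ is taken as $t\to\infty$. A unit quaternion $Q\in\hS^3$ has scalar part $q_0$ and vector part $q$, and similarly for other letters. The identity is $\one$, the product is $\otimes$, and vectors are identified with pure quaternions. For a unit vector $e$, let $\exp(\varphi e)=\cos\varphi+e\sin\varphi$. Define $R(Q)x=Q^{-1}\otimes x\otimes Q$ and $G(Q)=q_0I+q^\times$, so that $G(Q)x$ is the vector part of $Q\otimes x$. We use the standard identities
\begin{gather*}
R(P\otimes Q)=R(Q)R(P),\qquad R(Q)q=R(Q)^Tq=q,\\
\|R(Q)-I\|=2\|q\|,\qquad \|G(Q)\|\le1,\\
G(Q)R(Q)=G(Q)^T.
\end{gather*}
Finally, $\sat_\varepsilon(x)=x/\max\{\|x\|,\varepsilon\}$, and $\Pi_r$ is the projection onto the closed ball of radius $r$ about the origin.

\section{Problem Formulation}

\subsection{Equations of Attitude Motion}

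The attitude $Q$ and body angular velocity $\omega$ obey
\begin{equation}\label{eq:plant}
\dot Q=\tfrac12Q\otimes\omega,\qquad J\dot\omega=-\omega\times J\omega+\tau_c+\tau_d,
\end{equation}
with constant inertia $J=J^T$, control torque $\tau_c$, and measurable disturbance $\tau_d$. The reference satisfies $\dot Q_d=\frac12Q_d\otimes\omega_d$ with $\omega_d$ continuously differentiable. The tracking errors
\begin{equation*}
Q_e=Q_d^{-1}\otimes Q,\qquad \omega_e=\omega-R(Q_e)\omega_d
\end{equation*}
then satisfy $\dot Q_e=\frac12Q_e\otimes\omega_e$.

\subsection{Observer-Based Fault-Tolerant Control Problem}

As in \cite{Gui}, a command $\tau_u\in\hR^m$ produces $\tau_c=DE(t)\tau_u$. The columns of $D\in\hR^{3\times m}$ are known unit vectors. The health matrix $E(t)$ is unknown and diagonal, with entries in $[0,1]$. The controller knows the reference and receives the estimates
\begin{equation*}
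\hat Q=Q\otimes\tilde Q^{-1},\qquad\hat\omega=\omega+\tilde\omega .
\end{equation*}

\begin{assumption}\label{as:obs}
The errors $\tilde Q$ and $\tilde\omega$ are continuous on $[0,\infty)$, with $\limsup\|\tilde q\|\le\rho_q<1$ and $\limsup\|\tilde\omega\|\le\rho_w$.
\end{assumption}

\begin{assumption}\label{as:plant}
For known constants, $0<\lambda_lI\le J\le\lambda_rI$, $\|\tau_d\|\le\rho_d$, $\|\omega_d\|\le\rho_v$, and $\|\dot\omega_d\|\le\rho_a$.
\end{assumption}

\begin{assumption}\label{as:act}
A matrix $\Gamma(t)\in\hR^{m\times3}$ is available for which $B(t)=DE(t)\Gamma(t)$ is measurable, $\|B\|\le b$, and
\begin{equation*}
x^TBx\ge\mu\|x\|^2,\qquad x^TBx\ge\|x\|\,\|Bx\|\cos\gamma
\end{equation*}
for all $x$ and $t$, with known $\mu>0$ and $\gamma\in[0,\pi/2)$.
\end{assumption}

We write $\chi=\sqrt{\lambda_r/\lambda_l}\,/\cos\gamma\ge1$.

\begin{remark}\label{rem:alloc}
In \cite{Gui}, a diagnosis $\hat E$ provides $\Gamma=\hat E^2D^T(D\hat E^3D^T)^{-1}$, and it is assumed that $\|B-I\|\le\rho_E<1$. Assumption~\ref{as:act} then holds with $\mu=1-\rho_E$, $b=1+\rho_E$, and $\sin\gamma=\rho_E$, so that $\chi\le\chi_G$. Our $\rho_d$ is $\rho_d+\hat\rho_d$ in the notation of \cite{Gui}.

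Without a diagnosis, take $\Gamma=D^T$. It suffices that $DE(t)D^T\ge\mu I$. Indeed, with $b=\|D\|^2$, the inequality $(B-\mu I)(bI-B)\ge0$ gives $(\mu+b)x^TBx\ge\|Bx\|^2+\mu b\|x\|^2$. Hence one may take $\cos\gamma=2\sqrt{\mu b}/(\mu+b)$.
\end{remark}

A controller \emph{guarantees} $(a,W)$ if every closed-loop motion allowed by the assumptions, from any initial state, satisfies
\begin{equation*}
\limsup\|q_e\|\le a,\qquad\limsup\|\omega_e\|\le W.
\end{equation*}
The problem is to find out which pairs can be guaranteed.

\section{Main Results}

\subsection{Control Law Design with Estimated States}

Choose gains $U,\varepsilon,k,v,\ell>0$ and $r\ge0$, and a mode $\sigma\in\{0,1\}$. The controller has a state $N\in\hS^3$ with $N(0)=\one$. Put
\begin{gather*}
\hat Q_e=Q_d^{-1}\otimes\hat Q,\qquad \hat Z=\hat Q_e\otimes N,\\
\omega_c=\omega_d+kn,\qquad \hat s=\hat\omega-\omega_c .
\end{gather*}
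With $R_0=I$ and $R_1=R(\hat Z)$, the control law is
\begin{align}
\tau_u&=-U\,\Gamma(t)\sat_\varepsilon(\hat s),\label{eq:law1}\\
\dot N&=\tfrac12N\otimes(\nu-kn),\label{eq:law2}\\
\nu&=-v\sat_\ell(\hat z)-R(N)\Pi_r(\hat s)+(R_\sigma-R(N))\omega_d .\label{eq:law3}
\end{align}
It is locally Lipschitz in $(\hat Q,\hat\omega,N)$ and uses no estimate of $J$ or $\tau_d$. At all times $\|\tau_c\|\le bU$. If $\Gamma=D^T$, each actuator command is at most $U$ in magnitude.

The attitude feedback in \eqref{eq:law3} acts on the virtual attitude $Z=Q_e\otimes N$ without passing through the uncertain matrix $J^{-1}B$. For this reason $\rho_q$ is not amplified. The true attitude error then follows $Z$.

To state the bounds, define for $y\ge0$ and $0\le\Delta<\mu U\cos\gamma$
\begin{equation*}
\Phi(y,\Delta)=\sqrt{\frac{\lambda_r}{\lambda_l}}\max\Big\{y+\varepsilon,\ \frac{y}{\cos\big(\gamma+\arcsin\frac{\Delta}{\mu U}\big)}\Big\},
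\end{equation*}
and compute in turn
\begin{equation}\label{eq:const}
\begin{aligned}
\bar\nu&=v+r+2\sigma\rho_v,\\
\bar\omega&=\Phi(\rho_w+\rho_v+\bar\nu,\rho_d),\\
\bar\Delta&=\rho_d+\lambda_r[\rho_a+(k+\rho_v)\bar\nu+(\rho_v+\bar\nu)\bar\omega],\\
\bar s&=\Phi(\rho_w,\bar\Delta),\\
\rho_z&=\sqrt{\max\{\rho_w^2,\bar s^2-r^2\}}+2\sigma\rho_q\rho_v .
\end{aligned}
\end{equation}

\subsection{Stability Analysis}

\begin{theorem}\label{thm:up}
Let Assumptions~\ref{as:obs}--\ref{as:act} hold. Suppose that $\rho_d$ and $\bar\Delta$ are less than $\mu U\cos\gamma$, that $k>\bar\nu$, and that $v>\rho_z$. Set
\begin{equation*}
k'=\sqrt{k^2-\bar\nu^2},\qquad
\bar z=\max\Big\{\rho_q+\ell,\frac{\rho_qv}{\sqrt{v^2-\rho_z^2}}\Big\}.
\end{equation*}
Then all solutions of \eqref{eq:plant}--\eqref{eq:law3} exist and are bounded on $[0,\infty)$, and the controller guarantees $(\bar q,\bar W)$, where
\begin{align}
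\bar q&=(k\bar z+\bar s)/k',\label{eq:qbar}\\
\bar W&=\begin{cases}\bar s+v+r+2\rho_v\bar q,&\sigma=0,\\[2pt]
\bar s+[k(v+r+2\rho_q\rho_v)+2\bar g]/k',&\sigma=1,\end{cases}\label{eq:Wbar}
\end{align}
and $\bar g=\rho_v(\bar s+\bar\nu+2\rho_v)+2\rho_a$.
\end{theorem}

The proof uses two lemmas, which are proved in Appendix A.

\begin{lemma}\label{lem:reach}
Let $x(t)$ be locally absolutely continuous, and suppose that almost everywhere
\begin{equation*}
\tfrac{d}{dt}\big(\tfrac12x^TJx\big)\le-Ux^TB\sat_\varepsilon(\hat s)+\delta(t)\|x\|.
\end{equation*}
If $\limsup\|\hat s-x\|\le y$ and $\limsup\delta\le\Delta$ with $0\le\Delta<\mu U\cos\gamma$, then $\limsup\|x\|\le\Phi(y,\Delta)$.
\end{lemma}

\begin{lemma}\label{lem:geo}
(a) Let $Z,\hat Z\in\hS^3$ satisfy $Z^T\hat Z\ge\sqrt{1-\rho^2}$, where $0\le\rho\le\|z\|$. Then
\begin{equation*}
\|\hat z\|\ge\|z\|-\rho,\qquad z^T\hat z\ge\|\hat z\|\sqrt{\|z\|^2-\rho^2}.
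\end{equation*}
(b) For all $s,\hat s\in\hR^3$,
\begin{equation*}
\|s-\Pi_r(\hat s)\|^2\le\max\{\|s-\hat s\|^2,\|s\|^2-r^2\}.
\end{equation*}
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:up}]
The torques are bounded, so $\|J\omega\|$ grows at most linearly and solutions exist for all time. By Assumption~\ref{as:obs}, $\tilde q_0$ eventually has constant sign. Replacing $(Q,\tilde Q)$ by $(-Q,-\tilde Q)$ changes neither the controller signals nor $\|q_e\|$ and $\omega_e$. We may therefore take this sign to be positive.

\textit{Step 1) The Controller State:} The vector $\nu$ is the sum of $(I-R(N))\omega_d$ and a vector of norm at most $\bar\nu$. The first term is orthogonal to $n$, so
\begin{equation*}
\dot n_0=-\tfrac12n^T(\nu-kn)\ge\tfrac12\|n\|(k\|n\|-\bar\nu).
\end{equation*}
Thus $\dot n_0>0$ whenever $|n_0|<k'/k$. Since $n_0(0)=1$, we have for all $t$
\begin{equation}\label{eq:n}
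kn_0\ge k',\qquad k\|n\|\le\bar\nu,\qquad k\|\dot n\|\le(k+\rho_v)\bar\nu .
\end{equation}
The last inequality uses $\|\nu-kn\|\le2\bar\nu+2\rho_v\bar\nu/k$.

\textit{Step 2) The Angular Velocity Loop:} We have
\begin{equation*}
\tfrac{d}{dt}\big(\tfrac12\omega^TJ\omega\big)=-U\omega^TB\sat_\varepsilon(\hat s)+\omega^T\tau_d
\end{equation*}
and $\|\hat s-\omega\|\le\|\tilde\omega\|+\rho_v+\bar\nu$. Lemma~\ref{lem:reach} gives $\limsup\|\omega\|\le\bar\omega$, so the solution is bounded.

Now let $s=\omega-\omega_c$. Then $\hat s-s=\tilde\omega$ and
\begin{equation*}
J\dot s=-UB\sat_\varepsilon(\hat s)+\tau_d-J\dot\omega_c-\omega\times J\omega .
\end{equation*}
Because $s^T(\omega\times J\omega)=s^T(\omega_c\times J\omega)$, Lemma~\ref{lem:reach} applies to $x=s$ with $\delta=\rho_d+\lambda_r(\|\dot\omega_c\|+\|\omega_c\|\|\omega\|)$. By \eqref{eq:n}, $\limsup\delta\le\bar\Delta$. Hence $\limsup\|s\|\le\bar s$.

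\textit{Step 3) The Virtual Attitude:} Put $g=(R(Q_e)-I)\omega_d$, so that
\begin{equation}\label{eq:we}
\omega_e=s+kn-g,\qquad q_e^Tg=0 .
\end{equation}
The quaternion $Z=Q_e\otimes N$ satisfies $\dot Z=\frac12Z\otimes\omega_Z$ with $\omega_Z=R(N)\omega_e+\nu-kn$. Substituting \eqref{eq:law3} and \eqref{eq:we}, and using $R(N)R(Q_e)=R(Z)$, gives the exact identity
\begin{equation}\label{eq:wZ}
\begin{aligned}
\omega_Z={}&-v\sat_\ell(\hat z)+R(N)(s-\Pi_r(\hat s))\\
&+(R_\sigma-R(Z))\omega_d .
\end{aligned}
\end{equation}
Also $\hat Z^{-1}\otimes Z=N^{-1}\otimes\tilde Q\otimes N$, so $Z^T\hat Z=\tilde q_0$. The last term of \eqref{eq:wZ} is orthogonal to $z$ if $\sigma=0$, and has norm at most $2\rho_v\|\tilde q\|$ if $\sigma=1$.

We claim that $\limsup\|z\|\le\bar z$. We may assume $\bar z<1$. Fix $x\in(\bar z,1)$. By the definition of $\bar z$, there are $\rho>\rho_q$ and $\rho'>\rho_z$ such that
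\begin{equation*}
x>\rho+\ell,\qquad \alpha:=v\sqrt{1-\rho^2/x^2}-\rho'>0.
\end{equation*}
For large $t$, Lemma~\ref{lem:geo}(b) and Step 2 show that the last two terms of \eqref{eq:wZ} contribute at most $\rho'\|z\|$ to $z^T\omega_Z$. If moreover $\|z\|\ge x$, Lemma~\ref{lem:geo}(a) gives $\|\hat z\|>\ell$ and
\begin{equation*}
\dot z_0=-\tfrac12z^T\omega_Z\ge\tfrac12\big(v\sqrt{\|z\|^2-\rho^2}-\rho'\|z\|\big)\ge\tfrac12\alpha x .
\end{equation*}
So $z_0$ eventually increases at a uniform rate whenever it lies in the band $|z_0|\le\sqrt{1-x^2}$. If it visits the band at such a time, it leaves through the upper edge in finite time and cannot return. Thus $\|z\|<x$ for all large $t$, which proves the claim.

\textit{Step 4) The Tracking Errors:} Since $Q_e\otimes n=Z-n_0Q_e$, equation \eqref{eq:we} yields
\begin{equation*}
2\dot q_e=k(z-n_0q_e)+G(Q_e)(s-g).
\end{equation*}
Using $q_e^TG(Q_e)=q_{e0}q_e^T$, $q_e^Tg=0$, and \eqref{eq:n}, we get
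\begin{equation*}
\tfrac{d}{dt}\|q_e\|^2\le\|q_e\|\,(k\|z\|+\|s\|-k'\|q_e\|).
\end{equation*}
Therefore $\limsup\|q_e\|\le\bar q$. For $\sigma=0$, the bound \eqref{eq:Wbar} follows from \eqref{eq:n}, \eqref{eq:we}, and $\|g\|\le2\rho_v\|q_e\|$.

For $\sigma=1$, let $\zeta=kn-g$ and $\hat g=(R(\hat Q_e)-I)\omega_d$. Then $\|\hat g-g\|\le2\rho_v\|\tilde q\|$, and
\begin{align*}
\nu-kn&=-v\sat_\ell(\hat z)+R(N)(\hat g-g-\Pi_r(\hat s)-\zeta),\\
2\dot\zeta&=kG(N)(\nu-kn)-2\dot g .
\end{align*}
As $\zeta^TG(N)R(N)\zeta=n_0\|\zeta\|^2$, it follows that
\begin{equation*}
\tfrac{d}{dt}\|\zeta\|^2\le\|\zeta\|\big[k(v+r+2\rho_v\|\tilde q\|)+2\|\dot g\|-k'\|\zeta\|\big].
\end{equation*}
Finally, $\dot g=-\omega_e\times R(Q_e)\omega_d+(R(Q_e)-I)\dot\omega_d$, so \eqref{eq:we} gives $\limsup\|\dot g\|\le\bar g$. Since $\omega_e=s+\zeta$, this proves \eqref{eq:Wbar}.
\end{IEEEproof}

\subsection{Algorithm for Gain Selection}

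For a desired attitude bound $a\in(\rho_q,1)$, define
\begin{equation*}
h=\sqrt{a^2-\rho_q^2},\qquad\kappa=a/h,
\end{equation*}
as well as $M_0=\rho_w$, $M_1=\chi\rho_w+2\rho_q\rho_v$, and
\begin{align*}
W_0(a)&=\big(\kappa+\chi+\sqrt{\chi^2-1}\big)\rho_w+2a\rho_v,\\
W_1(a)&=(1+\kappa)M_1 .
\end{align*}

\begin{algorithm}\label{alg}
The input is $a\in(\rho_q,1)$ and $W>\min\{W_0(a),W_1(a)\}$.
\begin{enumerate}
\item Choose $\sigma$ with $W_\sigma(a)<W$. Set $\ell=(a-\rho_q)/2$, $r=(1-\sigma)\rho_w\sqrt{\chi^2-1}$, and $v=\kappa M_\sigma+(W-W_\sigma(a))/2$.
\item For $i=1,2,\dots$, set $k=\bar\nu+2^i$, $U=4^i$, and $\varepsilon=2^{-i}$, in any fixed units. Stop when the gain conditions of Theorem~\ref{thm:up} hold, $\bar q\le a$, and $\bar W\le W$.
\end{enumerate}
\end{algorithm}

\begin{corollary}\label{cor:gain}
Let Assumptions~\ref{as:obs}--\ref{as:act} hold, and let $\rho_q<a<1$.

(a) Algorithm~\ref{alg} terminates. Hence every pair $(a,W)$ with $W>\min\{W_0(a),W_1(a)\}$ can be guaranteed.

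(b) If $\rho_v=\rho_a=0$ and $\rho_w>0$, the pair $(a,6\chi\kappa\rho_w)$ can be guaranteed with
\begin{equation}\label{eq:U}
U=\frac{2}{\mu\cos\gamma}\Big(\rho_d+192\chi^3\lambda_r\frac{\rho_w^2\kappa^3}{a}\Big).
\end{equation}
\end{corollary}

\begin{IEEEproof}
(a) As $i\to\infty$, $\bar\omega$ stays bounded and $\bar\Delta/U\to0$. Hence $\bar s\to\chi\rho_w$ and $\rho_z\to M_\sigma$. Since $v>\kappa M_\sigma$, the gain conditions eventually hold, and $\bar z$ and $\bar q$ tend to a common limit below $a$. The limit of $\bar W$ is at most $(W+W_\sigma(a))/2<W$.

(b) Put $S=2\chi\rho_w$ and $\delta=a-\rho_q$. Choose
\begin{equation*}
\sigma=r=0,\quad\varepsilon=\rho_w,\quad\ell=\delta/2,\quad v=2\kappa S,\quad k=8S/\delta .
\end{equation*}
If $\Delta\le\frac12\mu U\cos\gamma$, then $\arcsin(\Delta/(\mu U))\le\frac12(\frac\pi2-\gamma)$, and so $\Phi(y,\Delta)\le2\chi y$ for $y\ge\varepsilon$. In particular, $\bar\omega\le4\chi v$. Since $1/\delta\le2\kappa^2/a$,
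\begin{equation*}
\bar\Delta\le\rho_d+\lambda_rS^2(32\kappa^3/a+16\chi\kappa^2)\le\tfrac12\mu U\cos\gamma .
\end{equation*}
Thus $\rho_z=\bar s\le S$ and $\bar W\le3\kappa S$.

The value of $\kappa^2$ at $a'=a-\delta/2$ is at most twice its value at $a$, because $\kappa^2=[a^2/(a+\rho_q)]/\delta$. Together with $v\ge2\kappa\rho_z$, this gives $\bar z\le a'$. Moreover $v^2/k^2=\kappa^2\delta^2/16\le\delta/16$. Hence $k>\bar\nu$ and $\bar q\le(a-3\delta/8)/(1-\delta/16)\le a$.
\end{IEEEproof}

The bounds in \cite[Theorem 3.1 and Algorithm 3.1]{Gui} have the form $(q_G,W_G)=(s_G/k_G,2s_G)$, where $k_G$ is the slope of the sliding surface. Appendix C checks that they always satisfy
\begin{equation}\label{eq:gui}
s_G\ge\chi_G(\rho_w+2\rho_q\rho_v+k_G\rho_0),
\end{equation}
where $\rho_0=2\sin(\frac12\arcsin\rho_q)$. Note that $\rho_0>\rho_q$ when $\rho_q>0$.

\begin{corollary}\label{cor:gui}
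Under the assumptions of \cite{Gui}, let $\rho_q>0$, and let $(q_G,W_G)$ be any of these pairs with $q_G<1$. Then, with suitable gains, \eqref{eq:law1}--\eqref{eq:law3} guarantees
\begin{equation*}
\Big(\rho_q+\frac{q_G-\rho_q}{8},\ W_G\Big).
\end{equation*}
\end{corollary}

\begin{IEEEproof}
By Remark~\ref{rem:alloc} and \eqref{eq:gui}, $s_G>M_1+k_G\rho_q$. The stated attitude bound $a$ therefore satisfies $a-\rho_q>M_1/(8k_G)$. Also
\begin{equation*}
\kappa-1=\frac{\rho_q^2}{h(a+h)}\le\frac{\rho_q^2}{2h^2}\le\frac{\rho_q}{4(a-\rho_q)} .
\end{equation*}
Hence $W_1(a)\le2M_1+2k_G\rho_q<W_G$, and Corollary~\ref{cor:gain}(a) applies.
\end{IEEEproof}

\subsection{Limits on Achievable Performance}

In this subsection $Q_d=\one$ and $\rho_v=\rho_a=0$, and $J$ is any fixed matrix allowed by Assumption~\ref{as:plant}. A \emph{controller} is now any deterministic causal map from the signals $(\hat Q,\hat\omega)$ to a locally bounded measurable torque $\tau_c$. It may be dynamic and time-varying. It may know $J$ and $E$, and it sets $\tau_c$ directly.

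We require only that the loop be well posed. That is, for each initial state, constant $\tau_d$, constant $\xi\in\hR^3$, and continuous path $Y$ in $\hS^3$, the loop closed by
\begin{equation}\label{eq:loop}
\hat Q=Y\otimes Q,\qquad\hat\omega=\omega+R(Q)\xi
\end{equation}
has a unique solution on every interval $[0,t]$. Let $\bar\tau$ be the supremum of $\limsup\|\tau_c\|$ over all closed-loop motions allowed by Assumptions~\ref{as:obs} and~\ref{as:plant}.

\begin{theorem}\label{thm:low}
Suppose that such a controller guarantees $(a,W)$, where $a<1$ and $W\le\infty$.

(a) Necessarily $a\ge\rho_q$.

(b) Let $\rho_q>0$ and $W<\infty$, and let $w\in(0,\rho_w]$ satisfy
\begin{equation}\label{eq:thr}
\lambda_rw\,(w/\rho_q+4w+6W)<\rho_d .
\end{equation}
Then $W\ge2w\sqrt{1-a^2}$ and $\bar\tau+\lambda_rW^2\ge\rho_d$.

(c) Under the hypotheses of (b), $a>\rho_q$. If moreover $h\le\frac12\rho_q\sqrt{1-\rho_q^2}$, then
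\begin{align}
W&\ge w\Big(1+\frac{\rho_q}{2h}\Big),\label{eq:lowW}\\
\bar\tau+2\lambda_rW^2&\ge\frac{\lambda_lw^2\rho_q^2\sqrt{1-\rho_q^2}}{4h^3}.\label{eq:lowT}
\end{align}
\end{theorem}

The proof is in Appendix B. By (a) and Corollary~\ref{cor:gain}, the infimum of the attitude bounds that can be guaranteed is exactly $\rho_q$. When $\rho_q$, $\rho_w$, and $\rho_d$ are positive, \eqref{eq:thr} holds for small $w$. In that case the infimum cannot be attained with any finite $W$.

\begin{corollary}\label{cor:opt}
Let $0<\rho_q<a\le0.4$, $\rho_w>0$, and
\begin{equation}\label{eq:thr2}
\rho_d>\lambda_r\rho_w^2\,(1/\rho_q+4+36\chi\kappa).
\end{equation}
(a) Every controller that guarantees $(a,W)$ has $W\ge(1+\kappa)\rho_w/2$. Consequently,
\begin{equation*}
W_0(a)\le2W+\big(\chi-1+\sqrt{\chi^2-1}\big)\rho_w .
\end{equation*}
(b) Suppose also that $h\le\min\{\frac12\rho_q\sqrt{1-\rho_q^2},\ \lambda_l/(864\chi^2\lambda_r)\}$. Then every controller that guarantees $(a,6\chi\kappa\rho_w)$ has
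\begin{equation*}
\bar\tau\ge\tfrac12\max\{\rho_d,\ \lambda_l\rho_w^2\kappa^3/(6a)\}.
\end{equation*}
The torque bound $bU$ from \eqref{eq:U} is therefore optimal up to a factor depending only on $\lambda_r/\lambda_l$, $b/\mu$, and $\gamma$.
\end{corollary}

\begin{IEEEproof}
We may assume $W\le6\chi\kappa\rho_w$, so that \eqref{eq:thr} holds with $w=\rho_w$. If $h\le\frac12\rho_q\sqrt{1-\rho_q^2}$, then (a) follows from \eqref{eq:lowW} and $\kappa\le1+\rho_q/h$. Otherwise $\kappa^2=1+\rho_q^2/h^2<1+4/0.84$. Then $1+\kappa<3.5<4\sqrt{1-a^2}$, and (a) follows from Theorem~\ref{thm:low}(b).

In (b) we have $\rho_q^2\ge4a^2/5$ and $\sqrt{1-\rho_q^2}>0.9$. The right side of \eqref{eq:lowT} is thus at least $\lambda_l\rho_w^2\kappa^3/(6a)$. The second restriction on $h=a/\kappa$ makes $2\lambda_rW^2$ at most half of this number. The two torque inequalities of Theorem~\ref{thm:low} now give the result.
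\end{IEEEproof}

\begin{remark}
The threshold in \eqref{eq:thr2} tends to zero when $\rho_q$, $\rho_w$, and $a$ are scaled down by a common factor. It grows as $a\downarrow\rho_q$ with the other data fixed. We do not claim optimality of the angular velocity or torque bounds when \eqref{eq:thr2} fails. The optimality of $\rho_q$ does not need this condition.
\end{remark}

\section{Numerical Examples}

We evaluate \eqref{eq:const}--\eqref{eq:Wbar} for the uncertainty bounds reported for the faulty microsatellite in \cite{Gui}. In SI units, these are $\rho_q=2.15\times10^{-5}$, $\rho_w=1.56\times10^{-5}$, $\lambda_l=6$, $\lambda_r=8.5$, $\rho_v=2.2\times10^{-3}$, $\rho_a=2.2\times10^{-6}$, and a total disturbance bound $\rho_d=6\times10^{-6}$. All designs have $\sigma=r=0$. The entries of Table~\ref{tab} are values of the proved bounds, rounded upward; no simulation is involved.

Designs A and B use the diagnosis of \cite{Gui}, with $\rho_E=0.08$. Design C uses $\Gamma=D^T$ and no diagnosis. Here $D=[I,\ (1,1,1)^T/\sqrt3]$, and the fault profile of \cite{Gui} satisfies $E(t)\ge\operatorname{diag}(0.9,0.6,0,0.4)$. This allows $\mu=0.09$ and $b=2$.

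\begin{table}[!t]
\caption{Gains and guaranteed ultimate bounds}\label{tab}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c|c|c}
\hline
 & A & B & C & Ref.~\cite{Gui}\\
\hline
$U$, Nm & 0.008 & 0.002 & 0.02 & \\
$k$, 1/s & 5 & 2 & 0.2 & \\
$\varepsilon$, $10^{-5}$ rad/s & 0.1 & 2 & 4 & \\
$v$, $10^{-5}$ rad/s & 4 & 6 & 10 & \\
$\ell$, $10^{-5}$ & 0.3 & 0.8 & 1 & \\
\hline
$\bar\Delta$, $10^{-3}$ Nm & 1.78 & 1.10 & 0.331 & \\
$\bar s$, $10^{-5}$ rad/s & 1.98 & 4.24 & 8.03 & \\
\hline
$\|q_e\|$ bound, $10^{-5}$ & 2.87 & 5.16 & 43.8 & 76.7\\
$\|\omega_e\|$ bound, deg/s & 0.0035 & 0.0059 & 0.0105 & 0.018\\
\hline
\end{tabular}
\end{table}

Design A lowers the two bounds of \cite{Gui} by factors of about 26 and 5. Its attitude bound is within a factor of 1.34 of the limit $\rho_q$. Design B has a much smaller loop gain $U/\varepsilon$. Design C improves both bounds without any diagnosis, and its commands never exceed the 0.02 Nm thruster limit of that example. These data do not satisfy \eqref{eq:thr2}, so Corollary~\ref{cor:opt} does not apply to them.

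The comparison concerns the steady state only. Small values of $v$ make large slews slow. Because Theorem~\ref{thm:up} is global, a faster law can be used first, with \eqref{eq:law1}--\eqref{eq:law3} started at any later time.

\section{Conclusion}

For a fully actuated spacecraft, inertia uncertainty and actuator faults need not amplify the attitude error of the observer. A continuous controller with bounded torque guarantees every ultimate attitude bound above $\rho_q$, and no deterministic causal controller guarantees less than $\rho_q$. Under the conditions of Corollary~\ref{cor:opt}, the angular velocity and torque needed to approach this limit are determined up to constants. The exact constants, and the corresponding tradeoff for very small disturbance bounds, remain open.

\section*{Appendix A: Proofs of Lemmas~\ref{lem:reach} and~\ref{lem:geo}}

\textit{Lemma~\ref{lem:reach}:} Let $\psi=\arcsin(\Delta/(\mu U))$, and fix $x_*>\max\{y+\varepsilon,y/\cos(\gamma+\psi)\}$. Choose $y'>y$ such that
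\begin{equation*}
x_*>y'+\varepsilon,\qquad\vartheta:=\gamma+\arcsin(y'/x_*)<\pi/2-\psi .
\end{equation*}
Let $t$ be large and $\|x\|\ge x_*$. Then $\|\hat s\|>\varepsilon$, and the angle between $x$ and $\hat s$ is at most $\arcsin(y'/x_*)$. By Assumption~\ref{as:act}, the angle between $x$ and $B\hat s$ is at most $\vartheta$, and $\|B\hat s\|\ge\mu\|\hat s\|$. Therefore
\begin{equation*}
\tfrac{d}{dt}\big(\tfrac12x^TJx\big)\le-(\mu U\cos\vartheta-\delta)\|x\| .
\end{equation*}
Since $\mu U\cos\vartheta>\Delta$, the right side is eventually below a negative constant whenever $x^TJx\ge\lambda_rx_*^2$. Hence $\lambda_l\|x\|^2\le x^TJx\le\lambda_rx_*^2$ for all large $t$. Letting $x_*$ decrease to its lower limit proves the lemma.

\textit{Lemma~\ref{lem:geo}:} For (a), write $Z=\hat Z\otimes P$. Then $\|p\|\le\rho$ and $z=p_0\hat z+G(\hat Z)p$, so $\|z\|\le\|\hat z\|+\rho$. By the Cauchy--Schwarz inequality in $\hR^2$,
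\begin{equation*}
z_0\hat z_0+\|\hat z\|\sqrt{\|z\|^2-\rho^2}\le\sqrt{1-\rho^2}\le z_0\hat z_0+z^T\hat z .
\end{equation*}
Part (b) is immediate if $\|\hat s\|\le r$. Otherwise put $\theta=r/\|\hat s\|\in[0,1)$. Then
\begin{equation*}
\|s-\theta\hat s\|^2=\theta\|s-\hat s\|^2+(1-\theta)(\|s\|^2-\theta\|\hat s\|^2),
\end{equation*}
and $\theta\|\hat s\|^2\ge r^2$.

\section*{Appendix B: Proof of Theorem~\ref{thm:low}}

Put $\beta=\arcsin\rho_q$. Call a closed-loop motion \emph{admissible} if it satisfies Assumption~\ref{as:obs} and $\|\tau_d\|\le\rho_d$.

\textit{Step 1) Indistinguishable Motions:} Let $(C,\Omega)$ be the attitude and angular velocity in a solution of the loop \eqref{eq:loop} with $\tau_d=0$. Let $\dot P=\frac12P\otimes u$, with $u$ Lipschitz, and define
\begin{equation}\label{eq:alt}
Q=P\otimes C,\qquad\omega=\Omega+d,\qquad d=R(C)u .
\end{equation}
Then $\dot Q=\frac12Q\otimes\omega$ and $\dot d=R(C)\dot u-\Omega\times d$. So \eqref{eq:alt} solves \eqref{eq:plant} with the same control torque and with
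\begin{gather}
\tau_d=J\dot d+\Omega\times Jd+d\times J\Omega+d\times Jd,\notag\\
\|\tau_d\|\le\lambda_r(\|\dot u\|+3\|\Omega\|\|u\|+\|u\|^2).\label{eq:dist}
\end{gather}
Assign to this motion the same estimates $\hat Q=Y\otimes C$ and $\hat\omega=\Omega+R(C)\xi$. It is then a closed-loop motion, and its estimation errors satisfy
\begin{equation}\label{eq:err}
\tilde q_0=Y^TP,\qquad\|\tilde\omega\|=\|\xi-u\| .
\end{equation}
The path $P$ does not affect $C$, so it may be chosen after all of $C$ is known.

\textit{Step 2) Part (a):} Take $Y=\one$ and $\xi=0$. Let $\pm\exp(\varphi e)$, with $\varphi\in[0,\pi/2]$, be a limit point of $C(t)$. The constant path $P=\exp(\max\{\beta-\varphi,0\}e)$ gives an admissible motion with $\limsup\|q\|\ge\sin\beta=\rho_q$.

\textit{Step 3) Part (b):} Take exact estimates and a constant disturbance of norm $\rho_d$. Since $\omega$ is bounded, averaging the second equation of \eqref{eq:plant} over $[0,t]$ gives $\rho_d\le\bar\tau+\lambda_rW^2$.

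Next fix $\delta\in(0,w)$ and a unit vector $e$. Take $Y=\one$ and $\xi=(w-\delta)e$. The motion $(C,\Omega)$ is admissible. The function $e^Tc(t)$ is bounded and continuously differentiable, so along some sequence $t_j\to\infty$,
\begin{equation}\label{eq:flat}
2e^T\dot c=(G(C)e)^TR(C)^T\Omega\to0 .
\end{equation}

Let $P=\exp(\varphi(t)e)$, so that $u=2\dot\varphi e$, and let $\varphi$ start at rest at $-\beta$. Around each $t_j$, let $2\dot\varphi$ be a triangular pulse with peak $2w-\delta$ at $t_j$ and slopes $\pm w^2/\beta$. A pulse raises $\varphi$ by at most $2\beta$. Between pulses, return $\varphi$ to rest at $-\beta$, keeping $-\delta\le2\dot\varphi\le0$ and $|2\ddot\varphi|\le w^2/\beta$. This is possible after passing to a sparse subsequence.

By \eqref{eq:err}, $\|\tilde q\|\le\rho_q$ and $\|\tilde\omega\|\le w$. We have $\beta\ge\rho_q$ and $\limsup\|\Omega\|\le W$. Thus \eqref{eq:thr} and \eqref{eq:dist} give $\|\tau_d\|\le\rho_d$ if the first pulse is late enough. At the times $t_j$, taking the inner product with $G(C)e$ and using \eqref{eq:flat} yields
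\begin{equation*}
\|\omega\|=\|R(C)^T\Omega+u\|\ge(2w-\delta)|c_0|-o(1).
\end{equation*}
Since $\liminf|c_0|\ge\sqrt{1-a^2}$, letting $\delta\to0$ proves (b).

\textit{Step 4) Construction for Part (c):} It suffices to treat $0<h\le\frac12\sin\beta\cos\beta$. Indeed, a guarantee with $a=\rho_q$ would hold for every larger $a$, and \eqref{eq:lowW} diverges as $h\to0$.

Define $\eta,\beta_1\in(0,\pi/2)$ and $T>0$ by
\begin{equation*}
\sin\eta=\frac{h}{\cos\beta},\quad\cos\beta_1=\cos\beta\cos2\eta,\quad T=\frac{2(\beta_1-\beta)}{w}.
\end{equation*}
Then $\eta\le\beta/2$ and $\cos\beta\cos\eta=\sqrt{1-a^2}$. From $(\beta_1-\beta)\sin\beta\le\cos\beta-\cos\beta_1$ we obtain
\begin{equation}\label{eq:T}
wT/2=\beta_1-\beta\le2\sin^2\eta/\tan\beta\le\beta/2 .
\end{equation}

We use two nonnegative, compactly supported profiles $\varphi$ and $\psi$, with speed at most $w/2$ and acceleration at most $w^2/(2\beta)$. Reaching full speed from rest, or braking from it, takes a distance $\beta/4$.
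\begin{itemize}
\item The profile $\varphi$ rises from $0$ and equals $\beta+wt/2$ on $[0,T]$. It then brakes at the maximal rate and returns to $0$.
\item The profile $\psi$ rises from $0$ to rest at $\beta_1-\beta/2\le\beta$. It then descends, equals $\beta/4+w(T-t)/2$ on $[0,T]$, and brakes at the maximal rate to rest at $0$.
\end{itemize}
Thus $\varphi\le\beta$ for $t\le0$, and $\psi\le\beta$ always. For $t\ge T$ we have $\psi\le\varphi$ and $\varphi+\psi\le\beta_1+\beta/4\le7\beta/4$.

Take $\xi=0$ and $t_j=jL$, with $L$ large enough that the following stages do not overlap. We construct $Y$ and $C$ recursively. In stage $j$, keep $Y=\one$ up to time $t_j$. Choose unit vectors
\begin{equation*}
e_j\perp c(t_j),\ \dot c(t_j),\qquad f_j\perp e_j,\ c(t_j+T),
\end{equation*}
at the times $t_j$ and $t_j+T$, respectively. Define the unit vector $x_j$ by
\begin{equation}\label{eq:xj}
\exp(\beta_1x_j)=\cos\beta\,\exp(2\eta e_j)+f_j\sin\beta .
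\end{equation}
In this stage, set
\begin{equation*}
P=\exp(\varphi x_j),\qquad P'=\exp(\psi e_j),
\end{equation*}
where the profiles are evaluated at $t-t_j$. We now define $Y$ after $t_j$ so that
\begin{equation}\label{eq:Y}
Y^TK\ge\cos\beta\qquad\text{for }K\in\{\one,P,P'\}.
\end{equation}
Up to $t_j$ this already holds.

On $[t_j,t_j+T]$ take $Y=\exp(y\,e_j)$, with $y$ chosen as follows. The number $\iota=e_j^Tx_j=\cos\beta\sin2\eta/\sin\beta_1$ does not depend on $f_j$. We have $Y^TP=A\cos(y-y_*)$, where
\begin{equation*}
A=\sqrt{1-(1-\iota^2)\sin^2\varphi},\qquad y_*=\arctan(\iota\tan\varphi).
\end{equation*}
For $\varphi\in[\beta,\beta_1]$ we have $A\ge\cos\beta$ and $0\le y_*\le2\eta$. At $\varphi=\beta_1$ these values are $A=\cos\beta$ and $y_*=2\eta$. Set
\begin{equation*}
y=\max\{0,\ y_*-\arccos(A^{-1}\cos\beta)\}.
\end{equation*}
This function is continuous and gives $Y^TP\ge\cos\beta$. It equals $0$ at $t_j$, where $A\cos y_*=\cos\beta$, and equals $2\eta$ at $t_j+T$. Since $y,\psi\in[0,\beta]$, all of \eqref{eq:Y} holds. This part of $Y$ does not involve $f_j$, so the recursion is well defined.

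After $t_j+T$, put $Y_1=\exp(\frac12(\varphi-\psi)x_j)$. Its spherical distance from each of $\one$, $P$, and $P'$ is at most $(\varphi+\psi)/2\le7\beta/8$. Let $Y$ be the normalization of
\begin{equation*}
(1-\theta)\exp(2\eta e_j)+\theta Y_1,\qquad\theta=\min\Big\{1,\frac{t-t_j-T}{T_1}\Big\},
\end{equation*}
where $wT_1/2=\cos(7\beta/8)-\cos\beta$. Each $K$ moves with speed at most $w/2$. Its inner product with this combination is therefore at least
\begin{equation*}
(1-\theta)(\cos\beta-\theta wT_1/2)+\theta\cos(7\beta/8)\ge\cos\beta .
\end{equation*}
Normalization preserves the inequality. At the end of the stage, $Y=P=P'=\one$.

The resulting $Y$ is continuous on $[0,\infty)$. By \eqref{eq:err} and \eqref{eq:Y}, the motion $(C,\Omega)$ is admissible, so $\limsup\|\Omega\|\le W$. Replace $P$ and $P'$ by $\one$ in finitely many initial stages, leaving $Y$ unchanged. Then \eqref{eq:thr} and \eqref{eq:dist} show that $P\otimes C$ and $P'\otimes C$ are admissible too.

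\textit{Step 5) The Bounds in Part (c):} Let $\dist(Q_1,Q_2)=\arccos|Q_1^TQ_2|$. This is a metric on $\hS^3/\{\pm1\}$, invariant under left and right multiplication. Below, $o(1)$ refers to $j\to\infty$.

By \eqref{eq:xj} and the choice of $f_j$, the scalar part of $P\otimes C$ at $t_j+T$ equals $\cos\beta$ times that of $\exp(2\eta e_j)\otimes C(t_j+T)$. By the guarantee, its absolute value is at least $\cos\beta\cos\eta-o(1)$. Hence
\begin{equation}\label{eq:forced}
\dist\big(C(t_j+T),\exp(-2\eta e_j)\big)\le\eta+o(1).
\end{equation}

Over $[t_j,t_j+T]$, the motion $P'\otimes C$ moves a distance of at most $WT/2+o(1)$. By invariance and \eqref{eq:forced}, this distance is
\begin{align*}
&\dist\big(C(t_j),\exp(-\tfrac{wT}{2}e_j)\otimes C(t_j+T)\big)\\
&\quad\ge\dist\big(C(t_j),\exp(-(2\eta+\tfrac{wT}2)e_j)\big)-\eta-o(1)\\
&\quad\ge\eta+wT/2-o(1).
\end{align*}
The last step uses $e_j\perp c(t_j)$ and $2\eta+wT/2\le\beta_1<\pi/2$. Together with \eqref{eq:T}, this gives
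\begin{equation*}
W\ge w+\frac{2\eta}{T}\ge w\Big(1+\frac{\tan\beta}{2\sin\eta}\Big),
\end{equation*}
which is \eqref{eq:lowW}.

Finally, $e_j^Tc$ and its derivative vanish at $t_j$. At time $t_j+T$,
\begin{equation*}
|\exp(-2\eta e_j)^TC|\le\cos\big(2\eta-\arcsin|e_j^Tc|\big),
\end{equation*}
so \eqref{eq:forced} implies $|e_j^Tc(t_j+T)|\ge\sin\eta-o(1)$. Since $\ddot C=\frac12C\otimes\dot\Omega-\frac14\|\Omega\|^2C$, equation \eqref{eq:plant} gives, almost everywhere on this interval,
\begin{equation*}
\|\ddot C\|\le(\bar\tau+2\lambda_rW^2)/(2\lambda_l)+o(1).
\end{equation*}
Integrating twice yields $4\lambda_l\sin\eta\le(\bar\tau+2\lambda_rW^2)T^2$. Substituting \eqref{eq:T} and $\sin\eta=h/\cos\beta$ proves \eqref{eq:lowT}.

\section*{Appendix C: Proof of \eqref{eq:gui}}

In this appendix only, the symbols $K,\kappa,\kappa',\gamma,\varepsilon,a_i,b_i,\phi_2,\bar\phi$ are those of \cite{Gui}, and $\rho_s=\rho_w+2\rho_q\rho_v+k_G\rho_0$. Put $\Lambda=\lambda_{\max}(K)$ and $g=(a_1\gamma+a_0)/\varepsilon$. Dropping nonnegative terms from the definitions in \cite{Gui} gives $b_3\ge\Lambda$ and $b_0\ge\Lambda\rho_s+g\varepsilon$. Hence, for $x\ge0$,
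\begin{gather*}
0<\kappa\le(1-\rho_E)\Lambda,\qquad\kappa'=\kappa+g,\\
\bar\phi(x,0)\ge\phi_2(x,0)\ge(1+\rho_E)\Lambda\rho_s+g(\rho_s+\rho_E\varepsilon).
\end{gather*}
The bounds of \cite[Theorem 3.1]{Gui} are $s_G=\sqrt{\lambda_r/\lambda_l}\,\bar\phi(x,0)/\kappa$, so they and their limit $\bar s_\infty$ satisfy \eqref{eq:gui}.

The second loop of \cite[Algorithm 3.1]{Gui} returns $s_G=\sqrt{\lambda_r/\lambda_l}\,\phi_2(x,0)/\kappa'$. It runs only if $\varepsilon>\bar s_\infty+\rho_s\ge2\rho_s/(1-\rho_E)$. In that case $\rho_s+\rho_E\varepsilon\ge\rho_s(1+\rho_E)/(1-\rho_E)$. Thus $\phi_2(x,0)\ge\kappa'\rho_s(1+\rho_E)/(1-\rho_E)$, and \eqref{eq:gui} follows again.

\end{document}
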